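\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Bb}{{\mathcal B}}
\newcommand{\Pp}{{\mathcal P}}
\newcommand{\Xx}{{\mathcal X}}
\newcommand{\pb}{{\mathbf p}}
\newcommand{\xb}{{\mathbf x}}
\newcommand{\yb}{{\mathbf y}}
\newcommand{\zb}{{\mathbf z}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Exp}{Exp}

\begin{document}
\title{Shrinking balls and Bayes' formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the formula of Jost, L\^e and Tran, which expresses a posterior distribution as the limit of conditional probabilities given small balls around the data. We keep their hypotheses: a Souslin parameter space, an arbitrary subset of a complete Riemannian manifold as sample space, any sample size, and no dominating measure. First we prove a one-sided estimate for averages over balls. Then we code the parameter by a sequence of integers and obtain the posterior and the formula together. The original statement also asserts that the exceptional set can be chosen coordinatewise, and independently of the Borel set of parameters. We show that both assertions are false in general, so the formula is proved with a corrected exceptional set. Finally, one exceptional set serves for all Borel sets exactly when the model is dominated.
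\end{abstract}

\section{Introduction}\label{sec:intr}

Bayesian inference updates a prior distribution by conditioning on the data. The observed value usually has probability zero, and in nonparametric models there may be no likelihood function to insert in the classical Bayes formula. It is then natural to condition on a small neighborhood of the data and to let the neighborhood shrink.

Pfanzagl \cite{Pfanzagl1979} showed that conditional distributions on Polish spaces are almost everywhere weak limits of this kind, for suitably shrinking sets. Simmons \cite{Simmons2012} obtained such a result for balls in Riemannian manifolds. The main theorem of Jost, L\^e and Tran \cite[Theorem 1]{JLT} is a formula of this type for Souslin parameter spaces. Their proof rests on a differentiation theorem derived from the Besicovitch--Federer covering theorem \cite{Federer1969,JLTdiff}, on the structure theory of Souslin spaces, and on compact classes. The aim of this paper is to prove the formula without these tools, and to determine where it holds.

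A \emph{Souslin space} is a Hausdorff continuous image of a Polish space. Following \cite{JLT}, a \emph{Bayesian statistical model} $(\Theta,\mu_\Theta,\pb,\Xx)$ consists of a prior probability measure $\mu_\Theta$ on $\Theta$ and a Markov kernel $\pb:\theta\mapsto p_\theta$ from $\Theta$ to $\Xx$. We call it \emph{dominated} if there is a probability measure $\lambda$ on $\Xx$ with $p_\theta\ll\lambda$ for $\mu_\Theta$-a.e.\ $\theta$. For a sample size $k\ge1$, the joint distribution $\mu$ on $\Theta\times\Xx^k$ and the distribution $\nu$ of the data are given by
\[
\mu(B\times A)=\nu_B(A):=\int_B p_\theta^{\otimes k}(A)\,d\mu_\Theta ,\qquad \nu:=\nu_\Theta .
\]
Each coordinate projection sends $\nu$ to $\mu_\Xx:=\int p_\theta\,d\mu_\Theta$. A \emph{family of posterior distributions} is a Markov kernel $Q(\cdot|\xb)$ from $\Xx^k$ to $\Theta$ such that $Q(B|\cdot)$ is a density of $\nu_B$ with respect to $\nu$ for every measurable $B$.

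Write $D_r(x)$ for the open ball of radius $r$ about $x$. For $\xb=(x_1,\dots,x_k)$ the formula in question is
\begin{equation}\label{eq:bayes}
Q(B|\xb)=\lim_{r\to0}Q_r(B|\xb),\qquad\text{where}\qquad
Q_r(B|\xb):=\frac{\int_B\prod_{i=1}^k p_\theta(D_r(x_i))\,d\mu_\Theta}{\int_\Theta\prod_{i=1}^k p_\theta(D_r(x_i))\,d\mu_\Theta}.
\end{equation}

\begin{remark}\label{rem:printed}
In \cite[Theorem 1]{JLT} it is asserted that, for some family of posterior distributions,
\begin{equation}\label{eq:printed}
\begin{gathered}
\text{there is a $\mu_\Xx$-null set $S_0\subset\Xx$ such that \eqref{eq:bayes} holds}\\
\text{for all Borel sets $B\subset\Theta$ and all $\xb\in(\Xx\setminus S_0)^k$.}
\end{gathered}\tag{$*$}
\end{equation}
\emph{Read literally, this is false, so it is not the statement proved below.} Already for $k=1$ the null set may have to depend on $B$ (Example \ref{ex:allB}). For $k=2$ it cannot always be chosen coordinatewise, even for a single $B$ (Example \ref{ex:product}). We change only the description of the exceptional set. The hypotheses and the formula are those of \cite{JLT}.
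\end{remark}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $(\Theta,\mu_\Theta,\pb,\Xx)$ be a Bayesian statistical model in which $\Theta$ is a Souslin space and $\Xx$ is any subset of a connected complete Riemannian manifold $(M^n,g)$, equipped with the distance of $M$. Let $k\ge1$. There are a family $Q$ of posterior distributions and a Borel set $S\subset\Xx^k$ with $\nu(S)=0$, off which all denominators in \eqref{eq:bayes} are positive, with the following properties.
\begin{enumerate}
\item[(1)] For every Borel set $B\subset\Theta$, formula \eqref{eq:bayes} holds for $\nu$-a.e.\ $\xb$.
\item[(2)] For every $\xb\notin S$ and every open $U\subset\Theta$ we have $\liminf_{r\to0}Q_r(U|\xb)\ge Q(U|\xb)$. Hence \eqref{eq:bayes} holds for every $\xb\notin S$ and every Borel set $B$ with $Q(\partial B|\xb)=0$.
\item[(3)] If the model is dominated, $S$ can be chosen so that, for every $\xb\notin S$, formula \eqref{eq:bayes} holds uniformly over all Borel sets $B$. Conversely, if some family of posterior distributions satisfies \eqref{eq:bayes} for all Borel sets $B$ off one $\nu$-null set, then the model is dominated.
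\end{enumerate}
\end{theorem}

Assertion (1) is the corrected theorem of \cite{JLT}. It gives a common null set for any countable family of sets $B$. For $k=1$ and a countable generating algebra, this is what the argument in \cite{JLT} yields. Assertion (2) is the weak convergence of \cite{Pfanzagl1979,Simmons2012}, here for spaces $\Theta$ that need not be metrizable. Assertion (3) shows that the order of the quantifiers in (1) cannot be reversed in any undominated model.

The proof of (1) and (2) consists of three short auxiliary statements and three steps. Its only covering argument is the choice of finitely many balls in order of size. It needs no Besicovitch or Vitali covering theorem, curvature comparison, maximal inequality or martingale. Nor does it assume the existence of regular conditional distributions, or any theorem about measures on Souslin spaces. The individual devices are classical, and the contribution is the shorter route. Remarks \ref{rem:diff} and \ref{rem:code} give the sources and the comparison with known proofs.

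We now fix notation and list what is taken for granted. A topological space $Z$ carries its Borel $\sigma$-algebra $\Bb(Z)$, and $\Pp(Z)$ is the set of probability measures on it. We put $\N=\{0,1,2,\dots\}$. Besides the Radon--Nikodym, Fubini and $\pi$-$\lambda$ theorems and the convergence theorems for integrals, the proof of Theorem \ref{thm:main} uses three textbook facts.
\begin{itemize}
\item[(F1)] (Hopf--Rinow, \cite[Chapter 7]{doCarmo1992}.) Closed bounded subsets of $M$ are compact, and $\exp$ is defined and smooth on all of $TM$. For $z,x\in M$ there is $v\in T_zM$ with $\exp_zv=x$ and $|v|=d(z,x)$.
\item[(F2)] (\cite[Theorem 17.10]{Kechris1995}, \cite[\S1.5]{Bogachev2007}.) Let $\nu$ be a finite Borel measure on a metric space. Every Borel set $A$ has open supersets $U$ with $\nu(U\setminus A)$ arbitrarily small. The outer measure $\nu^*$ is continuous along increasing sequences of arbitrary sets.
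\item[(F3)] (\cite[Theorem 7.9]{Kechris1995}.) Every nonempty Polish space is a continuous image of $\N^\N$.
\end{itemize}

The second section contains the auxiliary statements. In the third section we prove Theorem \ref{thm:main}. In the fourth section we give the counterexamples to \eqref{eq:printed} and conditions under which it is true.

\section{Averages over balls and codes for Souslin spaces}\label{sec:aux}

In this section we first bound the overlap of certain families of balls (Lemma \ref{lem:overlap}) and deduce a lower estimate for averages (Proposition \ref{prop:avg}). Then we code almost all points of $\Theta$ by sequences of integers (Lemma \ref{lem:code}).

\subsection{Averages over balls}

We give $M^k$ the metric $\rho(\xb,\yb):=\max_l d(x_l,y_l)$. The open balls of $\Xx^k$ are then the products $D_r(\xb)=\prod_lD_r(x_l)$. The space $\Xx^k$ is second countable. Hence $\Bb(\Xx^k)$ is the product $\sigma$-algebra, and the closed set
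\[
\supp\nu=\{\xb\mid\nu(D_r(\xb))>0\text{ for all }r>0\}
\]
has full measure.

\begin{lemma}\label{lem:overlap}
For each bounded set $K\subset\Xx^k$ there is a number $N$ with the following property. If $\xb^1,\dots,\xb^m\in K$ and $r_1,\dots,r_m\in(0,1]$ satisfy $\rho(\xb^i,\xb^j)\ge\max(r_i,r_j)$ for $i\ne j$, then no point lies in more than $N$ of the balls $D_{r_i}(\xb^i)$.
\end{lemma}

\begin{proof}
For $\zb\in M^k$ give $\prod_lT_{z_l}M$ the norm $\|v\|:=\max_l|v_l|$, and put $\Exp v:=(\exp_{z_l}v_l)_l$. The derivative of $\exp$ is bounded on compact subsets of $TM$. So by (F1) there is $L\ge1$ such that $\Exp$ is $L$-Lipschitz on the convex set $\{\|v\|\le1\}$, for every $\zb$ within distance $1$ of $K$.

Suppose that $\zb$ lies in at least two of the balls, and discard the balls that miss $\zb$. No center lies in another ball, so $t_i:=\rho(\zb,\xb^i)$ satisfies $0<t_i<r_i$. By (F1) we can write $\xb^i=\Exp(t_iu_i)$ with $\|u_i\|=1$. If $i\ne j$ and $t_i\le t_j$, the triangle inequality through the point $\Exp(t_iu_j)$ gives
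\[
t_j<r_j\le\rho(\xb^i,\xb^j)\le Lt_i\|u_i-u_j\|+(t_j-t_i).
\]
Thus $\|u_i-u_j\|>1/L$. The norm balls of radius $1/(2L)$ about the $u_i$ are therefore disjoint, and they lie in the norm ball of radius $1+1/(2L)$ about $0$. Comparing volumes, we may take $N=(2L+1)^{nk}$.
\end{proof}

\begin{proposition}\label{prop:avg}
For every Borel function $f:\Xx^k\to[0,\infty)$ and $\nu$-a.e.\ $\xb\in\supp\nu$,
\begin{equation}\label{eq:avg}
\liminf_{r\to0}\frac1{\nu(D_r(\xb))}\int_{D_r(\xb)}f\,d\nu\ \ge\ f(\xb).
\end{equation}
\end{proposition}

\begin{proof}
Fix a bounded set $K\subset\supp\nu$ and rationals $0<a<b$, and put $A:=\{f\ge b\}$. Let $E$ be the set of points of $K\cap A$ at which the left side of \eqref{eq:avg} is less than $a$. Countably many such sets cover the points where \eqref{eq:avg} fails, so it suffices to show that $\nu^*(E)=0$.

Let $U\supset A$ be open. Each $\xb\in E$ is the center of a ball $D\subset U$, of radius $r(\xb)\le1$, with $\int_Df\,d\nu<a\,\nu(D)$. For open balls both sides are left continuous in the radius, so we may take $r(\xb)$ rational. Since $b\,\nu(D\cap A)\le\int_Df\,d\nu$, we obtain
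\begin{equation}\label{eq:bad}
(1-a/b)\,\nu(D)\le\nu(D\setminus A).
\end{equation}

Let $R$ be a nonempty finite set of positive rationals and $E_R:=\{\xb\in E\mid r(\xb)\in R\}$. As long as $E_R$ is not covered, pick an uncovered point of $E_R$ with the largest $r(\xb)$ and add its ball. The chosen centers satisfy
\[
\rho(\xb^i,\xb^j)\ge r(\xb^i)\ge r(\xb^j)\ge\min R\qquad\text{for } i<j .
\]
By (F1) the set $K$ is totally bounded, so the process ends with a finite cover $D^1,\dots,D^m$ of $E_R$. Now \eqref{eq:bad} and Lemma \ref{lem:overlap} give
\[
(1-a/b)\,\nu^*(E_R)\le\sum_{i=1}^m\nu(D^i\setminus A)\le N\,\nu(U\setminus A).
\]
Let $R$ increase to the set of all positive rationals. By (F2) the same bound holds for $E$, and $\nu(U\setminus A)$ can be made arbitrarily small. Hence $\nu^*(E)=0$.
\end{proof}

\begin{remark}\label{rem:diff}
(1) Lemma \ref{lem:overlap} is a local form of the weak Besicovitch property. The separation of directions goes back to Besicovitch, and for manifolds to Federer \cite[2.8.9]{Federer1969}. For normed spaces, where $L=1$, the estimate appears in \cite[proof of Theorem 3.2]{Aldaz2018}. The selection by decreasing radii and the use of outer regularity are standard, see \cite[Lemma 2.6]{Aldaz2018} and \cite[Lemma 5.8]{Rigot2018}. Rigot \cite[\S5]{Rigot2018} also points out, without giving details, that a covering property for discrete sets of radii suffices for differentiation.

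(2) The usual proofs first establish a covering theorem for arbitrary radii. They continue either with a Vitali exhaustion \cite{Federer1969,JLTdiff}, or with a maximal inequality and approximation by continuous functions \cite[Theorem 5.3]{Rigot2018}. Aldaz \cite[Theorem 2.10]{Aldaz2018} reaches the maximal inequality without the covering theorem, by discretizing the measure. Above, the choice of rational radii replaces both the covering theorem and the discretization. Passing to the level set $A$ replaces the maximal function and the approximation. The argument applies directly to the metric $\rho$, which is not Riemannian when $k\ge2$ and $n\ge1$, so all sample sizes are treated at once.
\end{remark}

\subsection{Codes for Souslin spaces}

By (F3) there is a continuous surjection $\varphi:\N^\N\to\Theta$. For a finite word $s$ over $\N$, let $[s]\subset\N^\N$ be the cylinder of sequences beginning with $s$, and let $sj$ be the word $s$ followed by $j\in\N$. The cylinders form a countable base of $\N^\N$, and any two of them are nested or disjoint.

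Any numbers $w(s)\ge0$ with
\begin{equation}\label{eq:tree}
w(\emptyset)=1,\qquad w(s)=\sum_{j\in\N}w(sj)\quad\text{for all }s
\end{equation}
are the masses of the cylinders under a unique $m\in\Pp(\N^\N)$. Indeed, start with $I_\emptyset=[0,1)$ and cut each $I_s$, from left to right, into half-open intervals $I_{sj}$ of lengths $w(sj)$. Then $m$ is the image of Lebesgue measure under the map that sends each $I_s$ into $[s]$. Uniqueness follows from the $\pi$-$\lambda$ theorem.

\begin{lemma}\label{lem:code}
There is a Borel map $\psi:\Theta\to\N^\N$ with $\varphi(\psi(\theta))=\theta$ for $\mu_\Theta$-a.e.\ $\theta$.
\end{lemma}

\begin{proof}
Among the Borel sets lying between $\varphi([s])$ and its closure, let $H_s$ be one of least $\mu_\Theta$-measure. It is obtained by intersecting a minimizing sequence. Clearly $H_\emptyset=\Theta$. The set $H_s\cap\bigcup_jH_{sj}$ also contains $\varphi([s])$, so by minimality
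\[
Z:=\bigcup_s\Big(H_s\setminus\bigcup_jH_{sj}\Big)
\]
is a null set. Let $\psi$ be constant on $Z$. For $\theta\notin Z$ build $\psi(\theta)$ term by term: if $s$ is the word built so far, with $\theta\in H_s$, append the least $j$ with $\theta\in H_{sj}$. By induction on the length of $s$, each set $\psi^{-1}([s])$ is Borel.

Let $\theta\notin Z$ and let $V$ be a neighborhood of $\varphi(\psi(\theta))$. By continuity, $\varphi([s])\subset V$ for some initial word $s$ of $\psi(\theta)$. Hence $\theta\in H_s\subset\overline V$. Since $V$ is arbitrary and $\Theta$ is Hausdorff, $\theta=\varphi(\psi(\theta))$.
\end{proof}

\begin{remark}\label{rem:code}
Lemma \ref{lem:code} is an almost everywhere version of the Jankov--von Neumann selection theorem. Its proof combines their choice of a leftmost branch with the measurable hulls of Szpilrajn-Marczewski, see \cite[\S\S18, 29]{Kechris1995}. Building conditional distributions on a sequence space is also a classical method. Here it reduces countable additivity to the countably many identities \eqref{eq:tree}. This takes the place of the Radon property, the countable generation of $\Bb(\Theta)$ and the compact class argument used in \cite{JLT}. The same cylinders will also give assertion (2).
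\end{remark}

\section{Posterior distributions and Bayes' formula}\label{sec:proof}

In this section we first construct the posterior distributions and prove assertions (1) and (2). Then we treat dominated models. Throughout we use that, for $\xb\in\supp\nu$,
\[
Q_r(B|\xb)=\frac{\nu_B(D_r(\xb))}{\nu(D_r(\xb))},
\]
and that $Q_r(\cdot|\xb)$ is a probability measure with $Q_r(\cdot|\xb)\ll\mu_\Theta$.

\subsection{Proof of Theorem \ref{thm:main}(1) and (2)}

\underline{Step 1}. \emph{The limit for one set.} For $B\in\Bb(\Theta)$ we have $\nu_B\le\nu$, so $\nu_B$ has a Borel density $f_B:\Xx^k\to[0,1]$ with respect to $\nu$. The number $Q_r(B|\xb)$ is the average of $f_B$ over $D_r(\xb)$. Proposition \ref{prop:avg}, applied to $f_B$ and to $1-f_B$, gives
\begin{equation}\label{eq:oneset}
\lim_{r\to0}Q_r(B|\xb)=f_B(\xb)\qquad\text{for $\nu$-a.e. }\xb .
\end{equation}

\noindent\underline{Step 2}. \emph{The posterior.} Put $C_s:=\psi^{-1}([s])$. Then $C_\emptyset=\Theta$, and $C_s$ is the disjoint union of the sets $C_{sj}$. So $\nu_{C_\emptyset}=\nu$ and $\nu_{C_s}=\sum_j\nu_{C_{sj}}$. By uniqueness of densities, the numbers $w(s)=f_{C_s}(\xb)$ satisfy \eqref{eq:tree} for $\nu$-a.e.\ $\xb$. There are only countably many words. Hence, by \eqref{eq:oneset}, there is a Borel null set $S\supset\Xx^k\setminus\supp\nu$ such that each $\xb\notin S$ determines $m_\xb\in\Pp(\N^\N)$ with
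\begin{equation}\label{eq:cyl}
m_\xb([s])=f_{C_s}(\xb)=\lim_{r\to0}Q_r(C_s|\xb)\qquad\text{for all }s .
\end{equation}
For $\xb\in S$ let $m_\xb$ be one fixed probability measure. We define
\[
Q(\cdot|\xb):=\varphi_*m_\xb\in\Pp(\Theta).
\]

Fix $A\in\Bb(\Xx^k)$. If $G$ is a cylinder, then by \eqref{eq:cyl} the function $\xb\mapsto m_\xb(G)$ is Borel and
\[
\int_Am_\xb(G)\,d\nu=\mu(\psi^{-1}(G)\times A).
\]
The $\pi$-$\lambda$ theorem extends both statements to all $G\in\Bb(\N^\N)$. Take $G=\varphi^{-1}(B)$. By Lemma \ref{lem:code}, $\psi^{-1}(G)$ differs from $B$ by a $\mu_\Theta$-null set, so $\int_AQ(B|\xb)\,d\nu=\nu_B(A)$. Thus $Q$ is a family of posterior distributions. In particular $Q(B|\cdot)=f_B$ almost everywhere, and \eqref{eq:oneset} is assertion (1).

\medskip
\noindent\underline{Step 3}. \emph{Open sets.} Let $\xb\notin S$ and let $U\subset\Theta$ be open. The open set $\varphi^{-1}(U)$ is the disjoint union of the maximal cylinders $[s_i]$ contained in it. By Lemma \ref{lem:code}, $U$ agrees with the disjoint union of the $C_{s_i}$ up to a $\mu_\Theta$-null set. Fatou's lemma for series and \eqref{eq:cyl} give
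\[
\liminf_{r\to0}Q_r(U|\xb)=\liminf_{r\to0}\sum_iQ_r(C_{s_i}|\xb)\ge\sum_im_\xb([s_i])=Q(U|\xb).
\]
Applying this to the interiors of a Borel set $B$ and of its complement, we get
\[
Q(\operatorname{int}B|\xb)\le\liminf_{r\to0}Q_r(B|\xb)\le\limsup_{r\to0}Q_r(B|\xb)\le Q(\overline B|\xb).
\]
Assertion (2) follows. \qed

\subsection{Proof of Theorem \ref{thm:main}(3)}\label{subs:dom}

\underline{Step 1}. \emph{Domination is sufficient.} Let $p_\theta\ll\lambda$ for $\mu_\Theta$-a.e.\ $\theta$. Then $p_\theta^{\otimes k}\ll\lambda^{\otimes k}$ for these $\theta$, so $\mu\ll\mu_\Theta\otimes\lambda^{\otimes k}$ by Fubini's theorem. Let $\ell$ be a finite density of $\mu$ with respect to this product. Then $\bar\ell(\xb):=\int\ell(\theta,\xb)\,d\mu_\Theta$ is a density of $\nu$ with respect to $\lambda^{\otimes k}$. Put $h:=\ell/\bar\ell$ where $0<\bar\ell<\infty$, and $h:=1$ elsewhere. We obtain
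\[
\mu=h\cdot(\mu_\Theta\otimes\nu),\qquad\int_\Theta h(\theta,\xb)\,d\mu_\Theta=1 .
\]
For $\xb\in\supp\nu$, the measure $Q_r(\cdot|\xb)$ has the $\mu_\Theta$-density
\[
h_r(\theta,\xb):=\frac1{\nu(D_r(\xb))}\int_{D_r(\xb)}h(\theta,\yb)\,d\nu(\yb).
\]
This function is measurable in $(\theta,\xb)$ by Fubini's theorem, and it is left continuous in $r$. So $\liminf_{r\to0}h_r$ can be computed along rational $r$, and is measurable too.

Apply Proposition \ref{prop:avg} to each function $h(\theta,\cdot)$ and use Fubini's theorem again. After enlarging $S$ by a Borel null set, every $\xb\notin S$ satisfies $\liminf_{r\to0}h_r(\theta,\xb)\ge h(\theta,\xb)$ for $\mu_\Theta$-a.e.\ $\theta$. Both $h_r(\cdot,\xb)$ and $h(\cdot,\xb)$ are probability densities. As in Scheff\'e's lemma, dominated convergence gives
\begin{equation}\label{eq:scheffe}
\int_\Theta|h(\theta,\xb)-h_r(\theta,\xb)|\,d\mu_\Theta=2\int_\Theta\big(h(\theta,\xb)-h_r(\theta,\xb)\big)^+d\mu_\Theta\longrightarrow0 .
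\end{equation}
Thus $Q_r(\cdot|\xb)$ converges in total variation to $Q':=h(\cdot,\xb)\mu_\Theta$. By \eqref{eq:cyl} we have $\psi_*Q'=m_\xb$. Since $Q'\ll\mu_\Theta$, Lemma \ref{lem:code} gives $Q'=\varphi_*\psi_*Q'=Q(\cdot|\xb)$.

\medskip
\noindent\underline{Step 2}. \emph{Domination is necessary.} Let $Q$ be any family of posterior distributions that satisfies \eqref{eq:bayes} for all $B$ off one $\nu$-null set. Since $Q_r(\cdot|\xb)\ll\mu_\Theta$, we have $Q(\cdot|\xb)\ll\mu_\Theta$ for $\nu$-a.e.\ $\xb$. The identity
\[
\mu(W)=\int_{\Xx^k} Q\big(\{\theta:(\theta,\xb)\in W\}\,\big|\,\xb\big)\,d\nu(\xb)
\]
holds for measurable rectangles $W$, hence for all measurable $W\subset\Theta\times\Xx^k$. By Fubini's theorem it implies $\mu\ll\mu_\Theta\otimes\nu$. Let $h$ be a density.

For each $A\in\Bb(\Xx^k)$ we have $p_\theta^{\otimes k}(A)=\int_Ah(\theta,\cdot)\,d\nu$ for $\mu_\Theta$-a.e.\ $\theta$, because both sides have the integral $\mu(B\times A)$ over every $B$. Letting $A$ run through a countable algebra that generates $\Bb(\Xx^k)$, we find $p_\theta^{\otimes k}=h(\theta,\cdot)\nu$ for $\mu_\Theta$-a.e.\ $\theta$. Projection to the first coordinate gives $p_\theta\ll\mu_\Xx$ for these $\theta$. Theorem \ref{thm:main} is proved. \qed

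\section{The exceptional set revisited}\label{sec:exc}

In this section we first show that \eqref{eq:printed} fails for two independent reasons. Then we use Theorem \ref{thm:main} to give conditions under which it holds.

\subsection{Two counterexamples}

\begin{example}\label{ex:allB}
Let $\Theta=\Xx=[0,1]\subset\R$, let $\mu_\Theta$ be Lebesgue measure, let $p_\theta=\delta_\theta$, and let $k=1$. Then $Q_r(\cdot|x)$ is the uniform distribution on $D_r(x)$. Fix any $x$. The limit in \eqref{eq:bayes} is $0$ for $B=\{x\}$ and for each of the sets $B=\{\theta:|\theta-x|\ge1/j\}$, $j\ge1$. These countably many sets cover $\Theta$. So there is no point $x$ at which a probability measure satisfies \eqref{eq:bayes} for all Borel sets.
\end{example}

\begin{example}\label{ex:product}
Let $\Theta=\N$ with $\mu_\Theta(\{j\})=2^{-j-1}$, let $\Xx=\R$ and $k=2$, and put
\[
p_0=\delta_0,\qquad p_j=\tfrac12(\delta_{1/j}+\delta_2)\quad\text{for }j\ge1 .
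\]
This model is dominated by $\mu_\Xx$. We have $\mu_\Xx(\{0\})=1/2$ and $\mu_\Xx(\{2\})=1/4$, so $\xb=(0,2)$ belongs to $(\Xx\setminus S_0)^2$ for every $\mu_\Xx$-null set $S_0$.

Let $r=1/m$ with an integer $m\ge1$. The product $p_j(D_r(0))\,p_j(D_r(2))$ equals $1/4$ if $j>m$, and $0$ otherwise. Hence all denominators at $\xb$ are positive, and $Q_{1/m}(\cdot|\xb)$ is the prior conditioned on $\{j>m\}$. If $B$ is the set of even numbers, then $Q_{1/m}(B|\xb)$ equals $2/3$ for odd $m$ and $1/3$ for even $m$. The limit in \eqref{eq:bayes} does not exist.
\end{example}

\begin{remark}
(1) Step 1 of the proof in \cite{JLT} obtains the limit on a countable algebra and extends it to a measure on $\Bb(\Theta)$. Example \ref{ex:allB} shows that the extension need not be given by the limit. The difference between setwise and weak neighborhood limits is also stressed by Saad \cite[\S7.3]{Saad2026}.

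(2) Step 2 of the proof in \cite{JLT} passes from $k=1$ to general $k$ through the identity $\nu=\mu_\Xx^{\otimes k}$. However, the observations are independent only conditionally on $\theta$. In Example \ref{ex:product} the point $(0,2)$ has mass $0$ under $\nu$ and mass $1/8$ under $\mu_\Xx^{\otimes2}$.
\end{remark}

\subsection{Cases in which the original statement holds}

\begin{corollary}\label{cor:printed}
Assume the hypotheses of Theorem \ref{thm:main}.
\begin{enumerate}
\item[(1)] For $k=1$, statement \eqref{eq:printed} holds if and only if the model is dominated.
\item[(2)] For any $k$, statement \eqref{eq:printed} holds with a given $\mu_\Xx$-null Borel set $S_0$ as soon as all the limits occurring in it exist.
\item[(3)] Suppose that $p_\theta=h(\theta,\cdot)\mu_\Xx$ with $h$ measurable and strictly positive, and that each point of $\Xx$ has a neighborhood $V$ with $h$ bounded on $\Theta\times V$. Then \eqref{eq:printed} holds for all $k$, with one set $S_0$.
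\end{enumerate}
\end{corollary}

\begin{proof}
1. For $k=1$ we have $\nu=\mu_\Xx$, so this is Theorem \ref{thm:main}(3).

2. Nikodym's theorem \cite[\S4.6]{Bogachev2007} says that a setwise limit of a sequence of probability measures on a $\sigma$-algebra is a probability measure. So the limits define a Markov kernel on $(\Xx\setminus S_0)^k$, which we extend by the constant value $\mu_\Theta$. The complement of $(\Xx\setminus S_0)^k$ is $\nu$-null, because every coordinate has distribution $\mu_\Xx$. By Theorem \ref{thm:main}(1), this kernel is a family of posterior distributions.

3. Here $\int h(\theta,x)\,d\mu_\Theta=1$ for $\mu_\Xx$-a.e.\ $x$, so the proof of \eqref{eq:scheffe} applies to $h$ with $k=1$. It gives a $\mu_\Xx$-null Borel set $S_0$ such that, for $x\notin S_0$, the functions $h_r(\theta,x)=p_\theta(D_r(x))/\mu_\Xx(D_r(x))$ converge to $h(\theta,x)$ in $L^1(\mu_\Theta)$. They are uniformly bounded for small $r$. Hence, for $\xb\in(\Xx\setminus S_0)^k$, the product $\prod_ih_r(\cdot,x_i)$ converges in $L^1(\mu_\Theta)$ to the positive function $\prod_ih(\cdot,x_i)$. Dividing the numerator and the denominator in \eqref{eq:bayes} by $\prod_i\mu_\Xx(D_r(x_i))$, we see that the limit exists for every $B$. Now part (2) applies.
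\end{proof}

\begin{thebibliography}{99}

\bibitem{Aldaz2018}
{\sc Aldaz, J.~M.}
\newblock Kissing numbers and the centered maximal operator.
\newblock {\em arXiv:1811.10478\/} (2018).

\bibitem{Bogachev2007}
{\sc Bogachev, V.~I.}
\newblock {\em Measure theory, Vol.~I, II}.
\newblock Springer, Berlin, 2007.

\bibitem{doCarmo1992}
{\sc do Carmo, M.~P.}
\newblock {\em Riemannian geometry}.
\newblock Birkh\"auser, Boston, 1992.

\bibitem{Federer1969}
{\sc Federer, H.}
\newblock {\em Geometric measure theory}.
\newblock Springer, New York, 1969.

\bibitem{JLT}
{\sc Jost, J., L\^e, H.~V., and Tran, T.~D.}
\newblock Probabilistic morphisms and Bayesian nonparametrics.
\newblock {\em arXiv:1905.11448\/} (2019, revised version).

\bibitem{JLTdiff}
{\sc Jost, J., L\^e, H.~V., and Tran, T.~D.}
\newblock Differentiation of measures on complete Riemannian manifolds.
\newblock {\em arXiv:2008.13252\/} (2020).

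\bibitem{Kechris1995}
{\sc Kechris, A.~S.}
\newblock {\em Classical descriptive set theory}.
\newblock Springer, New York, 1995.

\bibitem{Pfanzagl1979}
{\sc Pfanzagl, J.}
\newblock Conditional distributions as derivatives.
\newblock {\em Ann. Probab. 7}, 6 (1979), 1046--1050.

\bibitem{Rigot2018}
{\sc Rigot, S.}
\newblock Differentiation of measures in metric spaces.
\newblock {\em arXiv:1802.02069\/} (2018).

\bibitem{Saad2026}
{\sc Saad, F.~A.}
\newblock Bayes rule for conditioning probabilistic programs.
\newblock {\em arXiv:2610.10792\/} (2026).

\bibitem{Simmons2012}
{\sc Simmons, D.}
\newblock Conditional measures and conditional expectation; Rohlin's disintegration theorem.
\newblock {\em Discrete Contin. Dyn. Syst. 32}, 7 (2012), 2565--2582.

\end{thebibliography}

\end{document}
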